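# Using Expert Tournaments to Preserve Learning Curves under Concept Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online learning when the distribution of the examples changes in an unknown way. Additive expert ensembles, and the adaptive regret methods that followed them, bound the loss summed over a concept. We bound the error at every single time step, relative to the learning curve that an arbitrary base learner has on stationary data. Suppose that each of the last $n$ examples comes from a distribution $Q$, except with probability $\Delta$. Without knowing $Q$, $n$ or $\Delta$, our algorithm **Relay** has expected risk at most $1+\delta$ times the base learner's curve at $n/2$ clean examples, plus $O((\Delta+1/n)/\delta)$. The bound has no logarithmic factor and does not depend on the length or content of the earlier stream. As one consequence, VC classes can be tracked at the optimal rate $O(\sqrt{d\gamma})$ when the drift rate $\gamma$ is unknown. We also give a pruning method, and lower bounds showing that $\delta=0$ is impossible.

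## 1. Introduction

An online algorithm receives examples $z_1,z_2,\ldots$ and, after step $t$, outputs a hypothesis $\hat h_t$. The loss $\ell(h,z)$ is any function with values in $[0,1]$, which covers classification mistakes and the absolute loss. The *risk* of $h$ on a distribution $Q$ is $L_Q(h)=\mathbb E_{z\sim Q}\,\ell(h,z)$. We are given a base learner $A$, designed for data that do not drift. Its *learning curve* is

$$\varepsilon_Q(m)=\sup_{m'\ge m}\ \mathbb E_{S\sim Q^{m'}}\,L_Q(A(S)).$$

The supremum has no effect if more data never hurt $A$.

Kolter and Maloof (2005) proposed judging a drift algorithm against the same base learner trained on the current concept alone. Their algorithm AddExp comes within a constant factor of that learner's total loss, whatever preceded the concept. Their experiments examine something stronger: they plot the two accuracies at each time step. A bound on total loss says little about such plots. If $A$ is useless for $N$ examples and perfect afterward, a total of $O(N)$ mistakes still permits an error of order $N/n$ after $n\gg N$ examples.

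We prove the step-by-step comparison, for sudden and gradual drift together. Call the stream *$(Q,n,\Delta)$-settled* at time $t$ if each of its last $n$ examples is produced as follows. A coin with heads probability $\Delta$ is tossed and an example is drawn from $Q$, independently of each other and of the past. On tails, the drawn example enters the stream. On heads, an adversary who knows the whole history supplies the example. The first $t-n$ examples are arbitrary.

Our main result is that, for any $\delta\in(0,1]$, **Relay** satisfies

$$\mathbb E\,L_Q(\hat h_t)\ \le\ (1+\delta)\,\varepsilon_Q(n-k)+\frac C\delta\cdot\frac{(1+\Delta n)\log(2n/k)}{k}\tag{1}$$

for every $t$, every $(Q,n,\Delta)$ for which the stream is settled at $t$, and every $1\le k\le n$. Throughout, $C$ denotes an absolute constant whose value may change, logarithms written $\log$ are to base 2, and all functions are assumed measurable.

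Taking $k=\lceil n/2\rceil$ gives the bound in the abstract. Smaller $k$ shows that after a sudden change, **Relay** trails a learner restarted at the true change point by an additive number of examples. The base learner need not tolerate drift or noise, and nothing about its curve is known in advance. Unlike the bounds for AddExp, ours require the recent examples to be random.

## 2. Background and Related Work

AddExp adds a weighted copy of the base learner after each mistake (Kolter & Maloof, 2005). Later ensembles bound the regret on every interval with logarithmically many copies (Hazan & Seshadhri, 2009; Daniely et al., 2015; Jun et al., 2017), and we borrow their dyadic intervals. Gafni et al. (2026) study the cost of unknown change points when tracking a mean. All of these results concern cumulative loss.

Bounds at a single time step go back to Bartlett (1992) and Helmbold and Long (1994). For a class of VC dimension $d$ and a known drift rate $\gamma$, Long (1999) obtained the optimal realizable error $O(\sqrt{d\gamma})$. The closest result to ours is that of Hanneke et al. (2015). They adapt to unknown target drift with no dependence on $t$, using a method specific to VC classes. Their estimation term is $d\log(n/d)/n$, and Corollary 4.4 removes the logarithm. Mazzetto and Upfal (2023) adapt to unknown distribution drift in the agnostic setting, with an estimation term of order $\sqrt{(d+\log\log n)/n}$. They use a weaker measure of drift and have coefficient one on the best risk, so their result and ours are incomparable.

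Several methods select among trained models. Bach and Maloof (2008) let a reactive learner displace a stable one. Tahmasbi et al. (2020) compare risk with that of a learner told the change points, under assumptions on the optimizer and the drift. Han et al. (2024) run an elimination tournament on rolling windows, and Baby et al. (2025) select among copies of a black-box learner. The guarantees of these last two methods carry logarithmic factors.

Our tools also have precedents. Testing across scales is the idea of Lepski (1990). Bousquet et al. (2022) use successive hold-out comparisons to make stationary learning curves monotone. Training on many subsamples in the hope that one is clean appears in Fischler and Bolles (1981) and Kearns and Li (1993), and Hopkins et al. (2022) develop general reductions of a related kind. The main new ingredient is Lemma 3.3. It implies that arbitrarily many tests, on ever shorter samples, increase the expected risk by only a small fraction of itself.

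## 3. Relay for Given Experts

We first describe how **Relay** selects among experts (see Figure 1). Section 4 explains how the experts are trained.

At time $t$, the stream is cut into blocks that shrink toward the present. Let $J=\lfloor\log t\rfloor$, $t_{-1}=t$, and

$$t_j=2^j\left(\lfloor t/2^j\rfloor-1\right),\qquad B_j=(t_j,\,t_{j-1}]\qquad(0\le j\le J).$$

Then $t_J=0$ and $t-t_j<2^{j+1}$. The length of $B_j$ is $2^{j-1}$ or $2^j$, so each power of two is the length of at most two blocks.

Each block $B_j$ has a countable *pool* $H_j$ of experts, with positive weights $\pi_j(h)$ that sum to at most one. An expert is a fixed hypothesis. The pool and its weights must be determined by time $t_j$.

One hypothesis, the *incumbent*, is carried through the blocks from oldest to newest. An expert displaces it only by winning with both a multiplicative and an additive margin.

> **Algorithm Relay**$(z_1,\ldots,z_t;\ \delta,\eta)$
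>
> **Parameters:** slack $\delta\in(0,1]$; confidence $\eta\in(0,1/2]$.
>
> **Initialization:** Set $\theta=\delta/16$, and let the incumbent $c$ be any fixed hypothesis.
>
> **For** $j=J,J-1,\ldots,0$:
> 1. Write $S(h)=\sum_{s\in B_j}\ell(h,z_s)$.
> 2. Give each $h\in H_j$ the penalty $T(h)=\frac1\theta\left(13+\log\frac1{\eta\,\pi_j(h)}\right)$.
> 3. Let $g\in H_j$ minimize $(1+5\theta)S(g)+T(g)$.
> 4. If this minimum is less than $S(c)$, set $c=g$.
>
> **Output** $\hat h_t=c$.

*Figure 1.* **Relay** at time step $t$. Only the finitely many experts with $T(h)<|B_j|$ need to be examined.

### 3.1. Analysis

Let $\mathcal F_s$ contain everything that has happened through time $s$, including the random choices made in building pools. Let $P_s$ be the conditional law of $z_s$ given $\mathcal F_{s-1}$. For this section, fix $t$, a level $j\le J$ and a distribution $Q$. Write $L=L_Q$, and assume only that

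$$|L_{P_s}(h)-L(h)|\le\Delta\qquad\text{for all $h$ and all }s\in(t_j,t].\tag{2}$$

We write $c_l$ for the incumbent after block $B_l$, so that $\hat h_t=c_0$.

**Lemma 3.1** *Consider a block $B_l$ of length $k$, where $l\le j$, and hypotheses $f,g$ determined by time $t_l$. For $u\ge0$ and $0\le v<1$,*

$$\mathbb E\left[(1+u)^{S(f)}(1-v)^{S(g)}\,\middle|\,\mathcal F_{t_l}\right]\le\exp\Big(k\big[u(L(f)+\Delta)-v(L(g)-\Delta)\big]\Big).$$

**Proof** For $x,y\in[0,1]$ we have $(1+u)^x(1-v)^y\le(1+ux)(1-vy)\le1+ux-vy$. Apply this to the two losses on each example. Take conditional expectations one step at a time, using (2) and $1+w\le e^w$. □

The first task is to show that block $B_j$ repairs whatever incumbent the earlier stream has left.

**Lemma 3.2** *Let $h^*\in H_j$ be determined by time $t_j$, and let $k=|B_j|$. There is a random variable $X$ with $\mathbb E[e^X\mid\mathcal F_{t_j}]\le1$ such that*

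$$L(c_j)\le(1+7\theta)L(h^*)+3\Delta+\frac{1+\theta}{\theta k}\big(\theta T(h^*)+1+X\big).$$

**Proof** Treat the entering incumbent as one more contestant, with penalty zero. Whether or not it is displaced,

$$S(c_j)+T(c_j)\le(1+5\theta)S(h^*)+T(h^*).\tag{3}$$

Put $v=\theta/(1+\theta)$ and $u=(1+\theta)^{1+5\theta}-1$. Since $\theta\le1/16$, we have $u\le(1+\theta)(1+5\theta^2)-1$, and hence $u/v\le1+7\theta$. Summing over all contestants $g$, define

$$Y=\sum_g(1+\theta)^{-T(g)}(1+u)^{S(h^*)}(1-v)^{S(g)}\,e^{k[v(L(g)-\Delta)-u(L(h^*)+\Delta)]}.$$

Because $(1+\theta)^{1/\theta}\ge2$, Lemma 3.1 gives $\mathbb E[Y\mid\mathcal F_{t_j}]\le\sum_g2^{-\theta T(g)}\le2$. Keeping only the term $g=c_j$ and using (3) gives

$$\ln Y\ge k\big[v(L(c_j)-\Delta)-u(L(h^*)+\Delta)\big]-\theta T(h^*).$$

Set $X=\ln Y-1$ and divide by $kv$. □

The harder task is to survive the remaining blocks. They are too short to estimate risks accurately, and their number grows with $j$.

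The two margins protect the incumbent on different blocks. Suppose its risk is $\lambda$. On blocks much longer than $1/(\theta^2\lambda)$, a worse expert rarely overcomes the multiplicative margin. On much shorter blocks, it rarely overcomes the additive one. Only a few blocks lie in between, wherever the unknown $\lambda$ places them.

**Lemma 3.3** *Let $l\le j$. Let $\lambda>0$ be determined by the end of $B_l$, with $\lambda\ge\max\{L(c_l),\Delta/\theta\}$. Let $\lambda'$ be the risk of the first of $c_{l-1},\ldots,c_0$ whose risk exceeds $\lambda$, or $0$ if there is none. Given the history through $B_l$, for every $a\ge0$,*

$$\Pr\big(\lambda'>(1+a)\lambda\big)\le\frac{\eta}{(1+a/\theta)^2}.$$

**Proof** Fix a later block, of length $k$. Condition on the history at its start, and suppose that its entering incumbent $c$ has $L(c)\le\lambda$. Let $p$ be the probability that $c$ is displaced there by an expert of risk greater than $(1+a)\lambda$.

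Take any $u\ge\theta$, and put $v=1-(1+u)^{-(1+5\theta)}$. An expert $h$ can displace $c$ only if

$$(1+u)^{S(c)}(1-v)^{S(h)}\ge(1+u)^{T(h)}.$$

Bernoulli's inequality gives $(1+u)^{1/\theta}\ge1+u/\theta\ge2$. So an expert of weight $\pi(h)$ satisfies

$$(1+u)^{-T(h)}\le(1+u/\theta)^{-8}\,\eta\,\pi(h)/32.$$

Apply Markov's inequality and Lemma 3.1, use $\Delta\le\theta\lambda$, and sum over the experts in question:

$$p\le\frac\eta{32}\,(1+u/\theta)^{-8}\exp\Big(k\lambda\big[u(1+\theta)-v(1+a-\theta)\big]\Big).\tag{4}$$

Write $\xi=\theta^2k\lambda$ and $\sigma=1+a/\theta$. We use (4) with two values of $u$.

First take $u=\theta$. Then $v\ge1-1/(1+\theta+5\theta^2)\ge\theta(1+3\theta)$. The square bracket in (4) is at most $-\theta^2(1-3\theta)-\theta a\le-\theta^2\sigma/2$, so

$$p\le2^{-13}\eta\,e^{-\xi\sigma/2}.\tag{5}$$

Next, if $\xi\le1$, take $u=\theta/\sqrt\xi$. Since $v\ge u/(1+u)\ge u-u^2$, the bracket is at most $2u\theta+u^2\le3u^2$. Also $k\lambda u^2=1$ and $e^3<32$, so

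$$p\le\eta\,\xi^4.\tag{6}$$

For $\xi>1$, (6) follows from (5). Taking the geometric mean of (5) and (6), with $y=\xi\sigma/4$, gives

$$p\le2^{-5/2}\,\eta\,\sigma^{-2}\,y^2e^{-y}.$$

Finally, sum over the later blocks. Their values of $y$ belong to a geometric sequence of ratio two, and each value occurs at most twice. Since $y^2e^{-y}\le\frac83\int_{y/2}^ywe^{-w}\,dw$, the sum of $y^2e^{-y}$ is at most $16/3$. The lemma follows because $2^{-5/2}\cdot16/3<1$. □

**Theorem 3.4** *Assume (2), and let $h^*\in H_j$ be determined by time $t_j$. Put*

$$U=(1+\delta)L(h^*)+\frac C\delta\left(\Delta+2^{-j}\log\frac1{\eta\,\pi_j(h^*)}\right).$$

*Given $\mathcal F_{t_j}$, we have $\mathbb E\,L(\hat h_t)\le U$, and $L(\hat h_t)\le U$ with probability at least $1-2\eta$.*

**Proof** Let $\rho=1/(1-\theta)$. We claim that in the situation of Lemma 3.3, the conditional expectation of $L(c_0)$ is at most $\rho\lambda$. We use induction on $l$. The case $l=0$ is immediate.

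For $l>0$, let $q=\Pr(\lambda'>\lambda)$, so that $q\le\eta$. If no later incumbent has risk above $\lambda$, then $L(c_0)\le\lambda$. Otherwise, apply the induction hypothesis at the block where this first happens, with $\lambda'$ in place of $\lambda$. By Lemma 3.3,

$$\begin{aligned}\mathbb E\,L(c_0)&\le(1-q)\lambda+\rho\lambda\left(q+\int_0^\infty\Pr\big(\lambda'>(1+a)\lambda\big)\,da\right)\\&\le\lambda\big(1+(\rho-1)\eta+\rho\theta\eta\big)\le\rho\lambda.\end{aligned}$$

The last step uses $\rho\theta=\rho-1$ and $\eta\le1/2$. This proves the claim.

Now take $l=j$ and $\lambda=L(c_j)+\Delta/\theta+2^{-j}$. In Lemma 3.2, Jensen's inequality gives $\mathbb EX\le0$. Since $\rho(1+7\theta)\le1+\delta$, $|B_j|\ge2^{j-1}$ and $\log(1/\eta)\ge1$, the bound in expectation follows.

For the second bound, Markov's inequality gives $X\le\ln(1/\eta)$ with probability at least $1-\eta$. Lemma 3.3 with $a=0$ gives $L(c_0)\le\lambda$ with probability at least $1-\eta$. □

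Apart from constants and the drift term, $U$ is the usual bound for choosing from the single pool $H_j$ with $2^j$ independent validation examples. **Relay** attains it for every $j$ at once, without being told how far back the data can be trusted.

## 4. Relay for Any Base Learner

We now build the pools from $A$. Experts differ in where they start, which handles an unknown change point. They also differ in which examples they skip, which handles examples that do not come from $Q$.

For each pair of integers $i\ge1$ and $r\ge2$, mark each time step independently with probability $1/(2i)$. For $r=1$, mark nothing. The pool $H_j$ contains one expert $h_{i,r}$ for each $i,r\ge1$. It is the output of $A$ on the examples in

$$\big(\max\{0,\,t_j-i2^j\},\ t_j\big]$$

that are not marked for $(i,r)$. Its weight is

$$\pi_j(h_{i,r})=\frac1{i(i+1)\,r(r+1)}.$$

If $A$ is randomized, its random bits are independent of everything else. If $A$ is undefined on some sample, we let it return a fixed hypothesis.

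### 4.1. Analysis

**Theorem 4.1** *Suppose that the stream is $(Q,n,\Delta)$-settled at time $t$. For $1\le k\le n$, let*

$$\Gamma=\frac C\delta\cdot\frac{\big(\Delta n+\log(1/\eta)\big)\log(2n/k)}{k}.$$

*(a) We have $\mathbb E\,L_Q(\hat h_t)\le(1+\delta)\,\varepsilon_Q(n-k)+\Gamma$.*

*(b) Suppose that for each $m\ge n-k$, the learner $A$ has risk at most $\varepsilon$ with probability at least $1-\eta$ on a sample from $Q^m$. Then $L_Q(\hat h_t)\le(1+\delta)\varepsilon+\Gamma$ with probability at least $1-5\eta$.*

Part (a) with $\eta=1/2$ is the bound (1).

**Proof** If $k<5$, then $\Gamma\ge1$ for a suitable $C$ and there is nothing to prove. Otherwise choose $j$ with $5\cdot2^j\le k<10\cdot2^j$, and put $i=\lfloor n/2^j\rfloor-2$. Then $3\le i\le10n/k$.

Since $t-t_j<2^{j+1}$, both $(t_j,t]$ and the window $W=(t_j-i2^j,\,t_j]$ lie within the last $n$ steps. In particular, (2) holds. Also $|W|>n-3\cdot2^j$. We include the coins tossed through time $s$ in $\mathcal F_s$.

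Let $b$ be the number of heads in $W$, so that $\mathbb Eb\le\Delta n$. Call $r$ *good* if $h_{i,r}$ skips every head in $W$ and at most $2^j$ tails. For $r\ge2$, the expected number of skipped tails is at most $2^{j-1}$. Hence, given the coins, the indices $r\ge2$ are good independently, each with probability

$$p\ge\tfrac12(2i)^{-b}.$$

Let $r^*$ be the first good index, and put $h^*=h_{i,r^*}$. This expert is determined by time $t_j$, although the algorithm cannot identify it.

The choice of $r^*$ depends only on the coins and marks, which are independent of the draws from $Q$. Given the coins and marks, $h^*$ is therefore the output of $A$ on an independent sample from $Q$ of a fixed size. If $b\le2^j$, this size is at least $|W|-2\cdot2^j\ge n-k$. Consequently

$$\mathbb E\,L_Q(h^*)\le\varepsilon_Q(n-k)+\Pr(b>2^j)\le\varepsilon_Q(n-k)+10\Delta n/k.$$

Given the coins, Jensen's inequality yields $\mathbb E\log r^*\le\log(1+1/p)\le2+b\log(2i)$. Therefore

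$$\mathbb E\log\frac1{\pi_j(h^*)}\le2\log(2i)+2\,\mathbb E\log(2r^*)\le C(1+\Delta n)\log(2n/k).$$

Substituting these two estimates into Theorem 3.4 proves (a).

For (b), note that $\mathbb E\,2^b\le e^{\Delta n}$. So $b\le2\Delta n+\log(1/\eta)$ except with probability $\eta$. We may assume that this bound is at most $2^j$, since otherwise $\Gamma\ge1$. Markov's inequality gives $r^*\le1+1/(p\eta)$ except with probability $\eta$. When $b\le2^j$, we have $L_Q(h^*)\le\varepsilon$ except with probability $\eta$. On these three events,

$$\log\frac1{\pi_j(h^*)}\le C\big(\Delta n+\log(1/\eta)\big)\log(2n/k),$$

and the second bound of Theorem 3.4 finishes the proof. □

### 4.2. Recovery Time and Drift Rates

For bounds in expectation we set $\eta=1/2$. We begin with a sudden change.

**Corollary 4.2** *Let $0<\varepsilon\le1$, and suppose that $\varepsilon_Q(N)\le\varepsilon$. Whatever came before, **Relay** has expected risk at most $(1+2\delta)\varepsilon$ whenever the last*

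$$N+\left\lceil\frac{C\log(2+\delta^2\varepsilon N)}{\delta^2\varepsilon}\right\rceil$$

*examples are fresh independent draws from $Q$.*

**Proof** Let $k$ be the second term, and apply (1) with $n=N+k$ and $\Delta=0$. Since $N/k\le\delta^2\varepsilon N$, the last term of (1) is at most $\delta\varepsilon$ when the constant in $k$ is large enough. □

For fixed $\varepsilon$ and $\delta$, not knowing the change point thus turns $N$ examples into $N+O(\log N)$. The same run of **Relay** achieves this for every $\varepsilon$ and $Q$.

Now let the examples be independent, with $z_s\sim P_s$ for an arbitrary sequence of distributions. We measure the drift over the last $n$ steps in total variation:

$$V_n=\sum_{s=t-n+1}^{t}\mathrm{TV}(P_s,P_{s+1}).$$

**Corollary 4.3** *For every $n\le t$ with $V_n\le1/2$, there is a distribution $Q\le2P_{t+1}$ such that*

$$\mathbb E\,L_{P_{t+1}}(\hat h_t)\le(1+\delta)\,\varepsilon_Q(\lfloor n/2\rfloor)+\frac C\delta\left(V_n+\frac1n\right).$$

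**Proof** Take densities $p_s$ with respect to a common measure, and let $\mu$ have density $\min_{t-n<s\le t+1}p_s$. This minimum is at least $p_{t+1}-\sum_{s=t-n+1}^t(p_{s+1}-p_s)_+$. So $\mu$ has mass $1-\Delta$ for some $\Delta\le V_n$.

Put $Q=\mu/(1-\Delta)$. Each $P_s$ in the window is a mixture that gives weight $1-\Delta$ to $Q$, so the stream can be generated as a $(Q,n,\Delta)$-settled one. Moreover $L_{P_{t+1}}\le L_Q+\Delta$. Apply (1) with $k=\lceil n/2\rceil$. □

If some hypothesis has zero risk on $P_{t+1}$, it also has zero risk on $Q$. So every distribution-free bound for realizable learning, with any bounded loss, becomes a bound for unknown drift. For example, let the drift per step be at most $\gamma$. A curve $O(m^{-a})$ with $0<a\le1$ then gives error $O(\gamma^{a/(1+a)})$ for all large $t$.

For binary classification with a class of VC dimension $d\ge1$, we use two known results about $m$ examples from a realizable distribution. The one-inclusion predictor has expected risk $O(d/(m+1))$ (Haussler et al., 1994). The learner of Hanneke (2016) has risk $O((d+\log(1/\eta))/(m+1))$ with probability at least $1-\eta$.

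**Corollary 4.4** *Let $\nu$ be the infimum of the risk on $P_{t+1}$ over the class, and set $\delta=1$. With the one-inclusion predictor as base learner,*

$$\mathbb E\,L_{P_{t+1}}(\hat h_t)\le C\left(\nu+\min_{n\le t}\left\{\frac dn+V_n\right\}\right).$$

*With Hanneke's learner, the same bound holds for $L_{P_{t+1}}(\hat h_t)$ with probability at least $1-5\eta$, with $d+\log(1/\eta)$ in place of $d$.*

**Proof** Fix the minimizing $n$ and a member $h$ of the class with risk at most $\nu+1/n$. In the preceding proof, restrict $\mu$ to the examples that $h$ labels correctly. Then $\Delta\le V_n+\nu+1/n$, and we may assume $\Delta\le1/2$, since otherwise the claim is trivial. The resulting $Q$ is realizable. Apply the two parts of Theorem 4.1 with $k=\lceil n/2\rceil$. □

When $\nu=0$ and the drift per step is at most $\gamma$, the error is $O(\sqrt{d\gamma}+d/t)$. This is the rate that Long (1999) obtained with knowledge of $\gamma$. It is optimal already for halfspaces (Helmbold & Long, 1994).

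## 5. Pruning

The pools of Section 4 can require exponentially many runs of $A$. Some such cost should be expected when $\Delta>0$. With Gaussian elimination as the base learner, Theorem 4.1 learns parities under a small constant rate of label noise, for which no polynomial-time algorithm is known. Sudden drift is much cheaper. We use a version of Kolter and Maloof's Oldest First rule within each pool.

**Pruning Method** *Fix $K$ and $R$. In every pool, keep only the experts $h_{i,r}$ with $i\le K$ and $r\le R$.*

**Theorem 5.1** *If $A$ is incremental, pruned **Relay** can be run online with $O(K^2R\log t)$ copies of $A$, each with $O(\log t)$ counters, and it stores no examples itself. Theorem 4.1(a) continues to hold for every $k$ with $10n/K\le k\le n$, with the additional term*

$$\frac4R\left(e^{2K\Delta n}-1\right).$$

**Proof** A copy in training is determined by $i$, $r$ and its starting time. That time is either zero or, for some $j\le\log t$, one of the last $K+1$ multiples of $2^j$. This gives $O(K^2R\log t)$ copies.

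At each multiple of $2^j$, we freeze the experts of the corresponding pool. Since $t_j$ is the second most recent multiple of $2^j$, two frozen pools per level suffice. Each frozen expert, and the initial incumbent, records its cumulative loss at the last two multiples of each power of two. Every block loss in Figure 1 is a difference of such records.

In the proof of Theorem 4.1, we have $i\le10n/k\le K$. So $h^*$ is retained unless $r^*>R$, an event determined by time $t_j$. On that event we bound the risk by one. If $b=0$, then $r^*=1$. If $b\ge1$, Markov's inequality gives

$$\Pr(r^*>R\mid\text{coins})\le\frac1{pR}\le\frac{2(2K)^b}R\le\frac{4\big((2K)^b-1\big)}R.$$

Finally, $\mathbb E(2K)^b\le e^{2K\Delta n}$. □

The additional term vanishes for sudden drift. With $K=20$ and $R=1$, **Relay** uses $O(\log t)$ copies and no randomness of its own, and $n$ steps after a change its expected risk is at most

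$$(1+\delta)\,\varepsilon_Q(\lfloor n/2\rfloor)+O\big(1/(\delta n)\big).$$

Under gradual drift, this small ensemble still competes with the actual risk of each retained expert, by Theorem 3.4.

## 6. Lower Bounds

In this section, a *wrapper* is any rule that maps $z_1,\ldots,z_t$ to a hypothesis. It may be randomized, computationally unbounded, and designed for the particular base learner. Both bounds use binary classification.

We first show that the factor $1+\delta$ and the term $1/(\delta n)$ are needed. The argument is a two-point comparison in the manner of Brown and Low (1996).

**Theorem 6.1** *Let $0\le\delta\le1/16$, and let $m(n)\to\infty$ and $f(n)\to0$. Suppose that every base learner has a wrapper satisfying*

$$\mathbb E\,L_Q(\hat h_t)\le(1+\delta)\,\varepsilon_Q(m(n))+f(n)$$

*on all $(Q,n,0)$-settled streams. Then $\delta>0$, and $f(n)\ge1/(512\,\delta n)$ for all $n\ge\delta^{-2}$.*

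**Proof** Fix $p\in(0,1]$ and $\beta\in(0,1/4]$, and define distributions $Q_+$ and $Q_-$ on two instances. The first instance always has label $+$. The second has probability $p$, and under $Q_\pm$ its label is $\pm$ with probability $1/2+\beta$. The least possible risk is $\varepsilon_0=p(1/2-\beta)$. The wrong prediction on the second instance adds $2p\beta$.

Let $A$ predict $+$ everywhere until it has $N$ examples, and use the majority label on the second instance thereafter. For $N$ large enough, $\varepsilon_{Q_+}(0)\le\varepsilon_0+p\beta/20$. Also $\varepsilon_{Q_-}(m)\to\varepsilon_0$.

Consider two streams of length $t$. The first is drawn entirely from $Q_-$. The second changes to $Q_+$ for its last $n$ steps. Let $q_1$ and $q_2$ be the probabilities that the wrapper predicts $+$ on the second instance. The guarantee on the two streams gives

$$\limsup_{t\to\infty}q_1\le\frac{\delta\varepsilon_0}{2p\beta}\le\frac\delta{4\beta},\qquad f(n)\ge2p\beta(1-q_2)-\frac{\delta p}2-\frac{p\beta}8.\tag{7}$$

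If $\delta=0$, take $p=1$ and $\beta=1/4$. The likelihood ratio of the streams is at most $3^n$, so $q_2\le3^nq_1\to0$. Then (7) gives $f(n)>1/4$ for every $n$, a contradiction.

If $\delta>0$, take $\beta=4\delta$ and $p=1/(128n\beta^2)$. The relative entropy between the streams is

$$2np\beta\ln\frac{1+2\beta}{1-2\beta}\le16np\beta^2=\frac18.$$

For large $t$ we have $q_1\le1/8$, so Pinsker's inequality gives $q_2\le3/8$. Now (7) yields $f(n)\ge p\beta=1/(512\,\delta n)$. □

Next we examine the numerator in (1). Let $Q_v$ have uniform instances $x\in\mathbb F_2^D$ and labels $\langle v,x\rangle$. Write $\mathbb F_2^d$ for the vectors supported on the first $d$ coordinates. Let $A$ return a consistent parity in $\mathbb F_2^d$ with $d$ as small as possible. For $v\in\mathbb F_2^d$, a union bound gives $\varepsilon_{Q_v}(m)\le2^{d-m}$.

**Theorem 6.2** *In each of the following cases, every wrapper has expected risk at least $3/8$ on some $(Q_v,n,\Delta)$-settled stream with $v\in\mathbb F_2^d$ and $n=d+k$.*

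*(a) $\Delta=0$, $D=2M$ and $0\le k\le\log M-7$, for some $d\in(M,2M]$ that depends on the wrapper.*

*(b) $D=d$, $128/n\le\Delta\le1/2$ and $0\le k\le\frac12\Delta n\log(1/\Delta)-5$.*

**Proof** (a) Let $t=2M+k$. Choose $d$ uniformly from $(M,2M]$ and $v$ uniformly from $\mathbb F_2^d$. Give the first $t-n$ examples uniform instances and independent uniform labels, and append a test example from $Q_v$.

Compare this with the law under which all labels are independent and uniform, where every wrapper errs with probability $1/2$. Given $d$, the likelihood ratio is

$$\Lambda_d=2^{-d}\sum_{v\in\mathbb F_2^d}\ \prod_s2\cdot[\,y_s=\langle v,x_s\rangle\,],$$

where the product runs over the last $d+k+1$ examples. Expand $\mathbb E\,\Lambda_d\Lambda_{d'}$ under the uniform law, for $d\le d'$. A pair $v\ne v'$ has expectation one. A pair $v=v'$ has expectation $2^{d+k+1}$, and such pairs form a fraction $2^{-d'}$ of the total. Thus

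$$\mathbb E\,\Lambda_d\Lambda_{d'}\le1+2^{k+1-|d-d'|}.$$

The average of the $\Lambda_d$ therefore has variance at most $3\cdot2^{k+1}/M\le3/64$. The two laws are within total variation $\frac12\sqrt{3/64}<1/8$, which proves (a).

(b) This is the usual converse for a noisy channel. Let $t=n$, choose $v$ uniformly, and let the adversary flip the label on heads. By Chebyshev's inequality, fewer than $\Delta n/2$ labels are flipped with probability at most $4/(\Delta n)\le1/32$. Each other flip pattern has probability at most $\Delta^{\Delta n/2}$. Summing over the $2^n$ label vectors, any rule identifies $v$ with probability at most

$$1/32+2^{n-d}\Delta^{\Delta n/2}\le1/16.$$

So the largest posterior probability has expectation at most $1/16$. By Parseval's identity, the posterior mean of $(-1)^{\langle v,x\rangle}$ has mean square over $x$ equal to the sum of the squared posterior probabilities. Its expected absolute value is therefore at most $1/4$, and the expected risk is at least $3/8$. □

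For this learner, $\varepsilon_{Q_v}(d+4)\le1/16$. By (1) with $\delta=1$, **Relay** has expected risk at most $1/4$ once

$$n-d\ge C(1+\Delta n)\log\frac{2n}{1+\Delta n}.$$

In both of its cases, Theorem 6.2 shows that this number of extra examples is optimal up to a constant.

## 7. Concluding Remarks

We have shown that the learning curve of any base learner can be preserved under unknown drift, at each time step and regardless of the earlier stream. A multiplicative slack is what frees the bound from the history, as it does for AddExp. Theorem 6.1 shows that some slack is necessary, and that our dependence on it is optimal for sudden drift.

Our lower bounds treat the factors $1/\delta$ and $(1+\Delta n)\log(2n/k)$ separately. We have not shown that their product is needed in every regime. It also remains to treat unbounded losses, to find which base learners admit Theorem 4.1 in polynomial time when $\Delta n$ is large, and to test the method with tuned constants.

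## References

Baby, D., Han, B., Zhang, S., Hu, C., Wang, Y., & Wang, Y.-X. (2025). Adapting to online distribution shifts in deep learning: A black-box approach. arXiv:2504.07261.

Bach, S. H., & Maloof, M. A. (2008). Paired learners for concept drift. *Proceedings of ICDM*.

Bartlett, P. L. (1992). Learning with a slowly changing distribution. *Proceedings of COLT*.

Bousquet, O., Daniely, A., Kaplan, H., Mansour, Y., Moran, S., & Stemmer, U. (2022). Monotone learning. *Proceedings of COLT*.

Brown, L. D., & Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Annals of Statistics*, *24*, 2524–2535.

Daniely, A., Gonen, A., & Shalev-Shwartz, S. (2015). Strongly adaptive online learning. *Proceedings of ICML*.

Fischler, M. A., & Bolles, R. C. (1981). Random sample consensus. *Communications of the ACM*, *24*, 381–395.

Gafni, T., Iyengar, G., & Zeevi, A. (2026). The cost of learning under multiple change points. arXiv:2602.11406.

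Han, E., Huang, C., & Wang, K. (2024). Model assessment and selection under temporal distribution shift. *Proceedings of ICML*.

Hanneke, S. (2016). The optimal sample complexity of PAC learning. *Journal of Machine Learning Research*, *17*(38).

Hanneke, S., Kanade, V., & Yang, L. (2015). Learning with a drifting target concept. *Proceedings of ALT*. arXiv:1505.05215.

Haussler, D., Littlestone, N., & Warmuth, M. K. (1994). Predicting {0,1}-functions on randomly drawn points. *Information and Computation*, *115*, 248–292.

Hazan, E., & Seshadhri, C. (2009). Efficient learning algorithms for changing environments. *Proceedings of ICML*.

Helmbold, D. P., & Long, P. M. (1994). Tracking drifting concepts by minimizing disagreements. *Machine Learning*, *14*, 27–45.

Hopkins, M., Kane, D. M., Lovett, S., & Mahajan, G. (2022). Realizable learning is all you need. *Proceedings of COLT*.

Jun, K.-S., Orabona, F., Wright, S., & Willett, R. (2017). Improved strongly adaptive online learning using coin betting. *Proceedings of AISTATS*.

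Kearns, M., & Li, M. (1993). Learning in the presence of malicious errors. *SIAM Journal on Computing*, *22*, 807–837.

Kolter, J. Z., & Maloof, M. A. (2005). Using additive expert ensembles to cope with concept drift. *Proceedings of ICML*.

Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications*, *35*, 454–466.

Long, P. M. (1999). The complexity of learning according to two models of a drifting environment. *Machine Learning*, *37*, 337–354.

Mazzetto, A., & Upfal, E. (2023). An adaptive algorithm for learning with unknown distribution drift. *Proceedings of NeurIPS*. arXiv:2305.02252.

Tahmasbi, A., Jothimurugesan, E., Tirthapura, S., & Gibbons, P. B. (2020). DriftSurf: A risk-competitive learning algorithm under concept drift. arXiv:2003.06508.
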